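# Decision from Optimal Partitions: Excess Risk after Minimizing the Grouping Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibrated classifier makes avoidable mistakes when it pools inputs that call for different decisions. Grouping Loss Adaptative Recalibration (GLAR) addresses this by predicting class frequencies on a partition fitted to explain the grouping loss. The partition is thus selected for one quantity and judged on another, the decision regret. We determine the cost of this mismatch. With $K$ classes, a partition into $M$ regions that minimizes the Brier or logarithmic grouping loss has regret $O(M^{-(K+1)/(K(K-1))})$, for every distribution and every bounded utility matrix. The usual square-root comparison gives only $M^{-1/(K-1)}$. The new exponent is exact, and no strictly proper loss improves on it, even one that is nonsmooth or tuned to $M$. On the hard distributions, another partition of the same size is polynomially better for all utilities at once. For two classes and the Brier loss, the worst normalized regret is $(1+o(1))M^{-3/2}/(4\sqrt2)$, and greedy trees have the same order.

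## 1 Introduction

A risk score with a few categories often serves several users. A clinician may read it to order a test and a hospital to reserve a bed, each with their own costs. Each user should act on the class probabilities in the way that maximizes expected utility (Elkan, 2001). The categories, however, must be drawn before those utilities are known.

Perez-Lebel et al. (2025) showed that the regret of a calibrated binary classifier is governed by its *grouping loss*, the variance of the true probabilities among inputs that share a score. They also proposed GLAR, which takes the partition built to estimate this variance and outputs the class frequencies of its regions. They proved that refining the partition never lowers the expected utility.

This leaves open how well the regions serve the decision. A region can hold little variance and still straddle a decision boundary, and a variance criterion will then leave it whole. We therefore ask: *how much regret remains when the regions are chosen by minimizing the grouping loss, and would another loss choose them better?*

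**This work.** We answer both questions at the population level, for any number $K$ of classes. Write
$$\alpha_K=\frac{K+1}{K(K-1)}.$$
Our contributions are as follows.

- We bound the regret by the gain of *one more split*. If no split is valuable and no merge is cheap at price $\lambda$, the regret is $O(\lambda^{1/K})$. The result also covers restricted families of splits, such as small trees.
- We deduce that optimal $M$-region partitions for the Brier and log losses have regret $O(M^{-\alpha_K})$, whatever the number of actions.
- We prove a matching lower bound that is uniform over all strictly proper losses. The Gini and entropy criteria are thus rate-optimal in this family, and the whole family is suboptimal for decisions.
- For binary decisions we find the exact asymptotic constant, and the exact order for greedy trees.

## 2 Background

### 2.1 Related work

**Grouping loss.** The grouping loss comes from the score decomposition of Kull and Flach (2015), and Perez-Lebel et al. (2023) estimate it with trees. The regret bounds of Perez-Lebel et al. (2025) concern a given classifier and imply a bound of order $\sqrt{\mathrm{GL}}$. They do not use the fact that the classifier's level sets may have been optimized.

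**Quantization.** Minimizing the grouping loss is Bregman clustering of the true probabilities (Banerjee et al., 2005). Boutoille and Pagès (2026) study the asymptotic distortion of such quantizers. For the log loss, Kartowsky and Tal (2017) show by sphere packing that among $M$ regions some pair can be merged at cost $O(M^{-(K+1)/(K-1)})$. They deduce a grouping loss of $O(M^{-2/(K-1)})$. Our count of regions follows their argument. Taking a square root bounds the regret by $O(M^{-1/(K-1)})$, which is the best distribution-free guarantee we know for these partitions.

The closest work is that of Lemaire et al. (2020). In dimension one, they obtain the rate $M^{-2}$ for integrating convex Lipschitz functions with an optimal quadratic quantizer. They fix a distribution with a regular density and rely on the local behavior of optimal quantizers (see also Graf et al., 2012). Our results show that this rate is not uniform over distributions, and give the uniform rate in every dimension.

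**Surrogate losses.** Nguyen et al. (2009) and Duchi et al. (2018) characterize when two losses always select the same quantizers: their Bayes risks must agree up to scale and an affine term. A strictly proper loss therefore sometimes selects a worse partition for a given decision. We quantify how much worse.

**Multicalibration.** Splitting and merging regions goes back at least to Mansour and McAllester (2002). Gopalan et al. (2022) use it to build predictors that serve many losses. The idea that a small gain from extra capacity certifies multicalibration appears in Błasiok et al. (2024). Our additional ingredient is that costly merges prevent many regions from lying near one decision boundary.

### 2.2 Decisions from a partition: definitions and notations

**Utilities.** Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$ and put $d=K-1$. Let $f^\star(x)$ be the vector of true class probabilities, a point of the simplex $\Delta$. A utility matrix $U$ has finitely many rows, one per action, and entries in $[0,1]$. Set
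$$u_a(q)=\sum_kU_{ak}q_k,\qquad \phi(q)=\max_a u_a(q).$$
A decision rule $\delta$ has expected utility $\mathrm{EU}(\delta)=\mathbb E[U_{\delta(X),Y}]$.

**GLAR and its regret.** Let $\mathcal P$ be a partition into regions $P_i$, with masses $w_i>0$ and means $c_i=\mathbb E[f^\star(X)\mid X\in P_i]$. GLAR predicts $c_i$ on $P_i$. This predictor is calibrated, so the regret of acting on it is entirely grouping regret:
$$R(\mathcal P)=\mathbb E\,\phi(f^\star(X))-\sum_iw_i\phi(c_i).$$
The law of $(X,Y)$ may be conditional on a bin of a pre-trained classifier. Our upper bounds then hold in each bin, with $M$ the number of regions per bin.

**Grouping loss.** The negative Bayes risk of a strictly proper loss is a strictly convex function $G:\Delta\to\mathbb R$ (Gneiting and Raftery, 2007). The associated grouping loss is
$$\mathrm{GL}_G(\mathcal P)=\mathbb E\,G(f^\star(X))-\sum_iw_iG(c_i).$$
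The Brier loss has $G(q)=\frac12\|q\|^2$, which gives the within-region variance when $K=2$. The log loss has $G(q)=\sum_kq_k\log q_k$. An *optimal $M$-partition* minimizes $\mathrm{GL}_G$ among partitions with at most $M$ regions. The *gain* of a split and the *cost* of a merge are the resulting decrease and increase of $\mathrm{GL}_G$.

**Restricted splits.** Let $\mathcal S$ be a family of measurable sets by which regions may be split. A rule $\delta$ is *reachable* if, for each region $P_i$ and each set $A$ of actions, $\{\delta\in A\}$ agrees on $P_i$ with a member of $\mathcal S\cup\{\emptyset,\mathcal X\}$. Define
$$R_{\mathcal S}(\mathcal P)=\sup_{\delta\text{ reachable}}\mathrm{EU}(\delta)-\sum_iw_i\phi(c_i).$$
If $\mathcal S$ contains all measurable sets, then $R_{\mathcal S}=R$. If it consists of the unions of leaves of five-leaf trees, $R_{\mathcal S}$ bounds the benefit of a further round of GLAR with such trees, even trees chosen knowing $U$.

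Throughout, $C$ and $\kappa$ are positive constants that depend only on $K$ and may change between lines.

## 3 Theory: regret of a fitted partition

### 3.1 Bounding the regret by the gain of one more split

We first consider partitions that no single move improves by much.

**Definition 3.1 (Stable partition).** A partition is *$\lambda$-stable* if:

1. no split of a region by a set of $\mathcal S$ gains more than $2\lambda$;
2. after setting aside at most one region, every merge of two regions costs at least $\lambda$.

Such a partition can be reached with $O(1/\lambda)$ splits and merges (Appendix A).

**Theorem 3.2 (Regret of stable partitions, B.2).** *Consider the Brier or the log loss, any distribution, any family $\mathcal S$, and $0<\lambda\le1$. Every $\lambda$-stable partition $\mathcal P$ has at most $C\lambda^{-(K-1)/(K+1)}$ regions, and for every utility matrix*
$$R_{\mathcal S}(\mathcal P)\le C\lambda^{1/K}.$$

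For two classes this is a square-root bound in which the gain of a single split replaces the total grouping loss. Regret arises only where $\phi$ bends. Condition 2 keeps the means $c_i$ apart, and a convex Lipschitz function cannot bend sharply near many well-separated points.

### 3.2 Regret of optimal partitions

An optimal partition cannot profit from trading a merge for a split, so it is stable.

**Corollary 3.3 (Regret upper bound, B.3).** *For the Brier or the log loss, every optimal $M$-partition satisfies*
$$R(\mathcal P)\le CM^{-\alpha_K}$$
*for every distribution and every utility matrix.*

| Number of classes | 2 | 3 | 4 |
|---|---|---|---|
| Square-root comparison | $M^{-1}$ | $M^{-1/2}$ | $M^{-1/3}$ |
| Corollary 3.3 | $M^{-3/2}$ | $M^{-2/3}$ | $M^{-5/12}$ |

### 3.3 No proper loss chooses better regions

One might hope to improve the exponent by designing the loss. The next result rules this out.

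**Theorem 3.4 (Regret lower bound for all proper losses, B.5).** *Let $M\ge M_0(K)$ and let $G:\Delta\to\mathbb R$ be any strictly convex function. There are a distribution on a finite feature space and a two-action utility matrix for which the optimal $M$-partition $\mathcal P$ is unique and*
$$R(\mathcal P)\ge\kappa M^{-\alpha_K}.$$

***Suboptimality.*** *On the same distribution, another partition into $M$ regions has regret at most $CM^{-(K+2)/(K(K-1))}$ for every utility matrix.*

The constants do not depend on $G$, so the loss may vary with $M$. Together with Corollary 3.3, this gives
$$\inf_G\ \sup_{(X,Y),\,U}\ \sup_{\mathcal P\text{ optimal for }G}R(\mathcal P)\ \asymp\ M^{-(K+1)/(K(K-1))}.$$
The second claim shows that this rate is due to the criterion. It is not forced by the number of regions or by ignorance of $U$.

**Where the exponent comes from.** The following picture, for the Brier loss, guides the proof. Spread half of the mass over the simplex. An extra region there gains about $\lambda=M^{-1-2/d}$. Put the other half within distance $h$ of a decision boundary, in $h^{1-d}$ patches of diameter $h$. Cutting a patch along the boundary gains about $h^{d-1}h^2=h^K$. When $h^K$ is below $\lambda$, no patch is cut and the regret is of order $h$.

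A general $G$ may be very anisotropic, and its curvature may be singular. The main work is to find such patches using convexity alone (Lemma B.2).

## 4 Binary decisions: exact constant and greedy trees

Take two classes, two actions and the Brier loss, and identify $f^\star$ with the probability of the positive class. In the notation of Perez-Lebel et al. (2025), $\phi(q)$ equals $U_\Delta(q-t^\star)_+$ plus an affine function. Here $U_\Delta>0$ is the utility scale and $t^\star$ is the decision threshold.

**Theorem 4.1 (Exact binary constant, B.6).** *For $M\ge3$, every optimal $M$-partition satisfies*
$$R(\mathcal P)\le\frac{U_\Delta}{4\sqrt2\,(M-2)^{3/2}}.$$

***Tightness.*** *For each $t^\star\in(0,1)$, the supremum of $R(\mathcal P)$ over distributions is $(1+o(1))\,U_\Delta M^{-3/2}/(4\sqrt2)$.*

GLAR is implemented with a tree. The *greedy tree* starts from one leaf and repeatedly makes the split of largest gain, over all leaves and all measurable splits. It stops at $M$ leaves or when no gain remains.

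**Proposition 4.2 (Greedy trees, B.6).** *For $M\ge2$, the greedy tree has regret at most $\sqrt2\,U_\Delta M^{-3/2}$.*

***Tightness.*** *For each $t^\star\in(0,1)$ and all large $M$, some distribution gives it regret at least $\kappa U_\Delta M^{-3/2}$.*

## 5 Conclusion

Choosing $M$ regions by the Brier or logarithmic grouping loss leaves a worst-case regret of order $M^{-(K+1)/(K(K-1))}$. This is smaller than the remaining grouping loss suggests, and no other strictly proper loss improves it. The statements are worst-case over distributions for fixed $K$, and they leave out the error of estimating the partition from a sample. We do not know whether greedy trees without merging attain the same exponent for $K\ge3$.

# Appendix

## A Procedure for reaching a stable partition

Start from a single region. As long as possible, make a split from $\mathcal S$ that gains more than $2\lambda$, or a merge that costs less than $\lambda$.

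There are never more merges than splits, so after $n$ splits the grouping loss has fallen by at least $n\lambda$. For both losses it starts at no more than $\log K$. The procedure therefore stops after at most $(\log K)/\lambda$ splits, at a $\lambda$-stable partition.

## B Theoretical results

Write $D_vg(y)=g(y+v)+g(y-v)-2g(y)$. Let $I$ be an interval, and let $g$ be convex and $L$-Lipschitz on $I+[-H,H]$. Since $D_Hg(s)=\int(H-|u-s|)_+\,g''(du)$, we have
$$\int_ID_Hg(s)\,ds\le2LH^2.\tag{1}$$

### B.1 Lemma on the curvature of the utility

Set $\sigma=1$ for the Brier loss and $\sigma=2$ for the log loss. Define
$$\Phi(q)=(q_k^{1/\sigma})_{k\le K},\qquad \operatorname{dist}(q,c)=\|\Phi(q)-\Phi(c)\|_2\le\sqrt2.$$
The Bregman divergence $B$ of $G$ is $\frac12\|q-c\|^2$ or $\mathrm{KL}(q\|c)$. In both cases
$$B(q,c)\ge\tfrac12\operatorname{dist}(q,c)^2,\qquad B\big(q,\tfrac{q+c}2\big)\le\operatorname{dist}(q,c)^2.\tag{2}$$
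For the log loss, the first inequality follows from the usual comparison with the Hellinger distance. The second follows from $\mathrm{KL}\le\chi^2$ and $\frac{(s-t)^2}{2(s+t)}\le(\sqrt s-\sqrt t)^2$.

Let $a_i$ be an optimal action at $c_i$, and put
$$\omega_i(\rho)=\sup\{(\phi-u_{a_i})(q):q\in\Delta,\ \operatorname{dist}(q,c_i)\le\rho\}.$$
Since $(\phi-u_{a_i})(q)\le\|q-c_i\|_1$, we have $\omega_i(\rho)\le C\rho$.

**Lemma B.1 (Total curvature).** *Let $0<r\le1$, and suppose the points $(c_i)_{i\in I}$ are pairwise at distance at least $r$. Then $|I|\le Cr^{-d}$, and for every $\rho\ge r$,*
$$\sum_{i\in I}\omega_i(\rho)\le C\rho^2r^{-d}.$$

*Proof.* Let $y_i=\Phi(c_i)$, so that $\|y_i\|_\sigma=1$. With $\varepsilon=1/(5\sqrt K)$, consider the tubes
$$T_i=\{\tau y_i+e:\ 1\le\tau\le2,\ \|e\|_2\le\varepsilon r\}\subset[-3,3]^K.$$
Each has volume at least $\kappa r^d$. If $\|\tau y_i-\tau'y_j\|_2\le2\varepsilon r$, comparing $\ell_\sigma$ norms gives $|\tau-\tau'|\le2\sqrt K\varepsilon r$. Then $\|y_i-y_j\|_2\le4\sqrt K\varepsilon r<r$, so $i=j$. The tubes are thus disjoint, which bounds $|I|$.

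For the second claim we may assume $\rho\le2$, since $\omega_i$ is constant beyond $2$. The functions $\tilde u_a(y)=\sum_kU_{ak}y_k^\sigma$ and $\tilde\phi=\max_a\tilde u_a$ are convex on $\mathbb R^K$ and positively homogeneous of degree $\sigma$. Put
$$H=3\sqrt K\rho,\qquad\Lambda(z)=\sum_{k=1}^KD_{He_k}\tilde\phi(z).$$

Take $z=\tau y_i+e\in T_i$ and $\|v\|_2\le\rho$. The function $\tilde\phi-\tilde u_{a_i}$ is nonnegative and vanishes at $y_i$. Hence
$$(\tilde\phi-\tilde u_{a_i})(y_i+v)\le D_v(\tilde\phi-\tilde u_{a_i})(y_i)\le D_v\tilde\phi(y_i)\le D_{\tau v}\tilde\phi(\tau y_i).$$
Let $\psi\ge0$ be $\tilde\phi$ minus a supporting affine function at $z$. Then $\psi\le\Lambda(z)$ at the points $z\pm He_k$, and so on their convex hull. This hull contains the ball of radius $3\rho$ around $z$, and in particular the points $\tau(y_i\pm v)$. It follows that $\omega_i(\rho)\le2\Lambda(z)$.

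Integrating over the tubes gives
$$\kappa r^d\sum_i\omega_i(\rho)\le2\int_{[-3,3]^K}\Lambda\le C\rho^2.$$
The last step applies (1) along coordinate lines, using that $\tilde\phi$ is $C$-Lipschitz on $[-3-H,3+H]^K$. ∎

### B.2 Regret of stable partitions

*Proof of Theorem 3.2.*

**Scales.** A merge costs at most $w_iB(c_i,m)+w_jB(c_j,m)$, where $m=(c_i+c_j)/2$. By (2), any two regions not set aside satisfy
$$\lambda\le(w_i+w_j)\operatorname{dist}(c_i,c_j)^2.\tag{3}$$
At most one of them therefore has mass below $\lambda/4$. Set that one aside too.

Give each region the scale $r\in2^{\mathbb Z}$ for which $\lambda/(8r^2)<w_i\le\lambda/(2r^2)$. Let $I_r$ index the regions of scale $r$ that are not set aside. Then $I_r$ is empty for $r>1$, and $|I_r|\le8r^2/\lambda$. By (3), the means indexed by $I_r$ are pairwise at distance at least $r$.

**Number of regions.** By Lemma B.1, the number of regions is at most
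$$2+\sum_r\min\{8r^2/\lambda,\ Cr^{-d}\}\le C\lambda^{-d/(d+2)},$$
where we split the sum at $r=\lambda^{1/(d+2)}$.

**Tails within a region.** Fix a reachable rule $\delta$. Let $Q$ be the conditional mean of $f^\star(X)$ given the region of $X$ and $\delta(X)$. Then $\mathrm{EU}(\delta)\le\mathbb E\phi(Q)$, so it suffices to bound $\sum_iR_i$, where
$$R_i=\mathbb E\big[\mathbf 1_{X\in P_i}\,(\phi-u_{a_i})(Q)\big].$$

For $\tau>0$, the set $S=P_i\cap\{\Phi(Q)_k>\Phi(c_i)_k+\tau\}$ defines an allowed split. If it has positive mass, its mean $c_S$ is at distance at least $\tau$ from $c_i$, because $\Phi$ is increasing in each coordinate. The split gains at least $\mathbb P(S)B(c_S,c_i)\ge\mathbb P(S)\tau^2/2$. Hence $\mathbb P(S)\le4\lambda/\tau^2$. The same holds for downward deviations. A union bound with $\tau=\rho/\sqrt K$ yields
$$\mathbb P\big(X\in P_i,\ \operatorname{dist}(Q,c_i)>\rho\big)\le8K^2\lambda/\rho^2.$$

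For a region of scale $r$, decompose according to the dyadic size of $\operatorname{dist}(Q,c_i)$, using $w_i\le\lambda/(2r^2)$ for distances up to $r$. This gives
$$R_i\le C\lambda\sum_{n\ge0}\frac{\omega_i(2^nr)}{(2^nr)^2}.\tag{4}$$
In particular $R_i\le C\lambda/r\le C\sqrt\lambda\le C\lambda^{1/K}$, which handles the two regions set aside.

**Summation.** Sum (4) over $I_r$. Each term can be bounded either by $\omega_i(\rho)\le C\rho$ and $|I_r|\le8r^2/\lambda$, or by Lemma B.1. Thus
$$\sum_{i\in I_r}R_i\le C\sum_{n\ge0}\min\{2^{-n}r,\ \lambda r^{-d}\}.$$
Let $s=\lambda^{1/(d+1)}$. The scales $r\le s$ contribute at most $Cs$. For $r>s$,
$$\min\{2^{-n}r,\lambda r^{-d}\}\le(2^{-n}r)^{1/3}(\lambda r^{-d})^{2/3}=s\,2^{-n/3}(s/r)^{(2d-1)/3}.$$
These terms also sum to at most $Cs=C\lambda^{1/K}$. ∎

### B.3 Regret upper bound

*Proof of Corollary 3.3.* Allow all measurable splits, and let $\lambda\le1$ be the supremum of their gains. If $\lambda=0$, then $f^\star$ is almost surely constant on each region and $R(\mathcal P)=0$.

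Otherwise $\mathcal P$ has exactly $M$ regions. Set aside a region whose split gains have supremum $\lambda$. If two other regions could be merged at a cost below $\lambda$, a merge followed by a split would improve $\mathcal P$. So $\mathcal P$ is $\lambda$-stable. Theorem 3.2 gives $\lambda\le CM^{-(K+1)/(K-1)}$, and then $R(\mathcal P)\le C\lambda^{1/K}\le CM^{-\alpha_K}$. ∎

### B.4 Lemmas on arbitrary convex functions

Fix a closed cube $\Omega$ in the relative interior of $\Delta$, depending only on $K$. Use affine coordinates in which $\Omega=[0,1]^d$, and write $|E|$ for the volume of $E\subset\Omega$.

For $z\in\Omega$, let $\psi_z\ge0$ be $G$ minus a supporting affine function at $z$. Define
$$J(x,y)=\tfrac12\big(G(x)+G(y)\big)-G\big(\tfrac{x+y}2\big).$$
For all $x,y,z\in\Omega$,
$$J(x,y)\le\tfrac12\big(\psi_z(x)+\psi_z(y)\big),\quad\text{with equality if }z=\tfrac{x+y}2.\tag{5}$$

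A set is *$\theta$-separated* if $J\ge\theta$ for every two distinct points of it. For a fixed $h>0$, define the compact set of *flat points*
$$F(\theta)=\{x:\ \text{some }v\text{ has }\|v\|=h,\ x\pm v\in\Omega,\ J(x-v,x+v)\le\theta\}.$$

The next lemma uses caps in the spirit of Bárány and Larman (1988).

**Lemma B.2 (Separated or flat).** *There is $\beta\in(0,1)$, depending only on $d$, with the following property. Let $E\subset\Omega$ have positive volume, let $\theta>0$ and let $b\ge h$. Then at least one of the following holds:*

1. *$E$ contains a $\theta$-separated set of at least $\beta|E|^2b^{-d}$ points;*
2. *$|F(\theta h^2/b^2)|\ge\beta|E|$.*

*Proof.* Set $T=2^{d+1}b$ and $V=2(8T)^d$. Call the convex set $\Gamma_z=\{x\in\Omega:\psi_z(x)<\theta\}$ a *cap*. Select caps $\Gamma_{z_1},\dots,\Gamma_{z_k}$ one at a time, for as long as some cap covers volume at least $V$ of the uncovered part of $E$. Let $W$ be their union and $E'=E\setminus W$. Then $|W|\ge kV$, and every cap meets $E'$ in volume below $V$.

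**Case 1: $|E'|\ge|E|/2$.** Say that $x,y\in E'$ *conflict* if $J(x,y)<\theta$. By (5), one of them then lies in the cap of their midpoint $z$. For fixed $z$, the possible $x$ thus fill a volume of at most $2V$. Changing variables from $(x,y)$ to $(x,z)$, the conflicting pairs have measure at most $2^{d+1}V$.

Two independent uniform points of $E'$ therefore conflict with probability at most $p=2^{d+3}V/|E|^2$. Draw $n\ge1/p$ such points. For some outcome, the conflict graph has average degree at most $np$. By Turán's theorem it has an independent set of size at least $n/(1+np)\ge1/(2p)$. This is alternative 1.

**Case 2: $|W|>|E|/2$.** Assign each $x\in W$ to the first index $j$ minimizing $\psi_{z_j}(x)$. Differences of these functions are affine, so this partitions $W$ into convex pieces $W_j\subset\Gamma_{z_j}$. As $|W|\ge kV$, the pieces of volume at least $V/2$ fill at least half of $W$.

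Such a piece has diameter at least $8T$. It thus contains a segment $[o-2Te,\,o+2Te]$ with $\|e\|=1$. Let $W_j'=(W_j+o)/2$. Then $|W_j'|=2^{-d}|W_j|$, and $x+\tau e\in W_j$ whenever $x\in W_j'$ and $|\tau|\le T$.

Consider a line of direction $e$ that meets $W_j'$ in an interval $I$. We have $0\le\psi_{z_j}<\theta$ on $I+[-T,T]$, so $\psi_{z_j}$ is $(2\theta/T)$-Lipschitz on $I+[-T/2,T/2]$. Since $h\le T/2$, inequality (1) bounds the integral of $J(x-he,x+he)$ over $I$ by $2\theta h^2/T$. The same line meets $W_j$ in length at least $2T$. By Fubini's theorem,
$$\int_{W_j'}J(x-he,x+he)\,dx\le\frac{\theta h^2}{T^2}|W_j|.$$
By Markov's inequality, the integrand exceeds $\theta h^2/b^2$ on a volume of at most $4^{-d-1}|W_j|$. Hence $F(\theta h^2/b^2)$ contains at least a fraction $2^{-d-1}$ of $W_j$. Summing over the large pieces gives volume at least $2^{-d-3}|E|$. This is alternative 2. ∎

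**Lemma B.3 (Few conflicts on average).** *Let $Z\subset\Omega$ be finite and $\eta$-separated, and let $N(x)=\#\{y\in Z:J(x,y)<\eta/2\}$. Then $\int_\Omega N\le2^d$.*

*Proof.* For $y\in Z$, let $A_y=\{(x+y)/2:x\in\Omega,\ J(x,y)<\eta/2\}$. If $z\in A_y$, the equality in (5) gives $\psi_z(y)<\eta$. If also $z\in A_{y'}$, then (5) gives $J(y,y')<\eta$, so $y=y'$. The sets $A_y\subset\Omega$ are thus disjoint, and $\int N=2^d\sum_y|A_y|\le2^d$. ∎

### B.5 Regret lower bound

*Proof of Theorem 3.4.* Set $h=M^{-\alpha_K}$, so that
$$h^{d+1}=M^{-(d+2)/d},\qquad h^{1-d}=M^{1-2/(d(d+1))}=o(M).$$
Every requirement below that $M$ be large depends only on $K$.

**Background points.** Choose a set $Z$ of $2M$ points of $\Omega$ that maximizes the least pairwise value $\eta$ of $J$. It exists by compactness, and $\eta>0$ by strict convexity. Let $N$ be as in Lemma B.3.

Define $b$ by $\beta b^{-d}=2M$. For large $M$ we have $h\le b/2$. Apply Lemma B.2 to $E=\Omega$ at level $2\eta$. Alternative 1 would contradict the choice of $Z$. Therefore
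$$|F(\theta_0)|\ge\beta,\qquad\text{where}\quad\theta_0=2\eta h^2/b^2\le\eta/2\quad\text{and}\quad M\theta_0/\eta\le Ch^{1-d}.\tag{6}$$

**Flat points that are also separated.** Put $\gamma=\beta/2$, $\theta_k=\gamma^{2k}\theta_0$ and $m_k=\gamma^{2k}h^{1-d}$. Suppose that $|F(\theta_k)|\ge\beta\gamma^k$, as is true for $k=0$. By Lemma B.3 and Markov's inequality,
$$E_k=\{x\in F(\theta_k):N(x)\le2^d\gamma^{-k-1}\}\quad\text{satisfies}\quad|E_k|\ge\gamma^{k+1}.$$
If $m_k\le1$, stop and keep one point of $E_k$. Otherwise apply Lemma B.2 to $E_k$, at level $\theta_k$ and with $h/\gamma$ in place of $b$.

- Under alternative 1, stop and keep the separated set. It has at least $\kappa m_k/h$ points.
- Under alternative 2, $|F(\theta_{k+1})|\ge\beta\gamma^{k+1}$, and we continue with $k+1$.

The process stops at some $k$ with $m_k\ge\gamma^2$. Write $\theta=\theta_k$.

**A decision boundary.** Each kept point $x$ comes with a vector $v$ of length $h$ such that $J(x-v,x+v)\le\theta$. Choose a coordinate $j$ with $|v_j|\ge h/\sqrt d$. Classify $x$ by this $j$ and by the cell containing $x_j$ in a grid of mesh $h/(10\sqrt d)$. There are at most $C/h$ classes. From a largest class we can therefore select $m\ge1$ points, called *centers*, with
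$$\kappa m_k\le m\le Cm_k.\tag{7}$$
Let $\tau$ be the midpoint of their common cell. For each center, the two points $x\pm v/10$ lie on opposite sides of the hyperplane $\{q_j=\tau\}$, at distance at least $h/(20\sqrt d)$ from it.

The sum of $N$ over the centers is at most $Cm_k\gamma^{-k}\le Ch^{1-d}$. For large $M$ this is at most $M$, and also $m\le M/8$. We can thus retain $M-m$ points $y\in Z$ with $J(x,y)\ge\eta/2$ for every center $x$.

**The distribution.** The feature space has $M+m$ inputs, grouped into $M$ *clusters*:

- for each center, a pair of inputs with $f^\star=x\pm v/10$, each of mass $\lambda/\theta$;
- for each retained $y$, one input with $f^\star=y$, of mass $\lambda/\eta$.

Here $\lambda$ normalizes the total mass. By (6) and (7), $m/\theta\ge\kappa h^{1-d}/\theta_0\ge\kappa M/\eta$. The pairs therefore carry total mass at least $\kappa$.

**The clusters form the unique optimal partition.** The function $s\mapsto J(x-sv,x+sv)$ is convex and vanishes at $0$. A pair thus contributes at most $2(\lambda/\theta)(\theta/10)=\lambda/5$ to the grouping loss.

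Call a region *mixed* if it meets at least two clusters. A mixed region with mean $z$ contributes the mass-weighted sum of $\psi_z(f^\star)$ over its inputs. Call a pair *cheap* if its center has $\psi_z(x)<\theta$, and a background cluster *cheap* if $\psi_z(y)<\eta/2$. By (5), the separation properties and $\theta\le\eta/2$, at most one cluster is cheap.

A background input that is not cheap contributes at least $\lambda/2$. For a pair that is not cheap, flatness and $\psi_z\ge0$ give $\psi_z(x\mp v)\le2\psi_z(x)+2\theta$. By convexity,
$$\psi_z(x\pm v/10)\ge\psi_z(x)+\tfrac1{10}\big(\psi_z(x)-\psi_z(x\mp v)\big)\ge\tfrac9{10}\psi_z(x)-\tfrac15\theta\ge\tfrac7{10}\theta.$$
Each of its inputs therefore also contributes at least $\lambda/2$. A mixed region with $n$ inputs has at least $\max(1,n-2)\ge(n-1)/2$ inputs that belong to no cheap cluster. It thus contributes at least $(n-1)\lambda/4$.

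Now take any other partition with at most $M$ regions. It has a mixed region, since otherwise it would strictly refine the $M$ clusters. Suppose that exactly $l$ of the pairs are not regions of it. The sum of $n-1$ over all its regions is at least $m$, so the sum over mixed regions is at least $\max(l,1)$. Its grouping loss exceeds that of the cluster partition by at least $\max(l,1)\lambda/4-l\lambda/5>0$.

**Regret.** Take two actions with $u_0=\frac12$ and $u_1(q)=\frac12+\kappa(q_j-\tau)$, where $\kappa$ is small enough that all utilities lie in $[0,1]$. In each pair, one input receives the wrong action and loses at least $\kappa h$. The pairs have total mass at least $\kappa$, so $R(\mathcal P)\ge\kappa h=\kappa M^{-\alpha_K}$.

**A better partition.** Divide $\Omega$ into at most $M/4$ cubes of diameter at most $CM^{-1/d}$. There are at least $M/2$ background inputs. Matching them within cubes gives at least $M/8\ge m$ disjoint couples. Merge $m$ of these couples and leave every other input alone. This partition has $M$ regions.

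Each merged input has mass at most $2/M$, and $\phi$ is $C$-Lipschitz for every utility matrix. The regret is therefore at most
$$CmM^{-1-1/d}\le Ch^{1-d}M^{-1-1/d}=CM^{-(K+2)/(K(K-1))}.\qquad∎$$

### B.6 Binary decisions

Write $t=t^\star$. Merging sets with masses $w,w'$ and means $c,c'$ costs $\frac{ww'}{w+w'}(c-c')^2$.

**Lemma B.4 (Two bounds on the gain of a split).**

*(a) If a region of mass $w$ contributes $U_\Delta\varrho$ to the regret, some split of it gains at least $4\varrho^2/w$.*

*(b) If a region contains two disjoint sets whose merge costs $\mu$, some split of it gains at least $\mu/2$.*

*Proof.* (a) Assume $\varrho>0$ and split at $t$, into parts with masses $w_\pm$ and means $c_\pm$. Then $\varrho=\min\{w_+(c_+-t),\,w_-(t-c_-)\}$. Hence $c_+-c_-\ge\varrho w/(w_+w_-)$, and the gain is at least $\varrho^2w/(w_+w_-)\ge4\varrho^2/w$.

(b) Let $\bar c$ be the mean of the region. Then $\mu\le w(c-\bar c)^2+w'(c'-\bar c)^2$. Splitting off either set gains at least the corresponding term. ∎

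Part (a) is the square-root bound of Perez-Lebel et al. (2025), applied to a single split.

*Proof of Theorem 4.1.* Assume $\varrho=R(\mathcal P)/U_\Delta>0$. There are then exactly $M$ regions with distinct means, since otherwise a region could be added at no cost. By optimality, almost every input belongs to a region with a nearest mean. The regions thus correspond to intervals with disjoint interiors, and only one of them contributes regret. Let $w$ be its mass.

Sort the other $M-1$ means. For each of the $M-2$ consecutive couples, let $g_j$ be the gap and $s_j$ the total mass. Merging the couple costs at most $s_jg_j^2/4$. Optimality and Lemma B.4(a) give $16\varrho^2/w\le s_jg_j^2$. We have $\sum s_j\le2(1-w)$ and $\sum g_j\le1$, so Hölder's inequality yields
$$(M-2)\,(16\varrho^2/w)^{1/3}\le\big(2(1-w)\big)^{1/3}.$$
Hence $\varrho^2\le\frac{w(1-w)}{8(M-2)^3}\le\frac1{32(M-2)^3}$.

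**Tightness.** Let $M$ be large, $g=1/(M+2)$ and $\mu=g^2/(4(M-1))$. Put mass $1/(2(M-1))$ on each of $M-1$ inputs whose probabilities are distinct points $t+jg\in[0,1]$, with $j$ an integer and $|j|\ge2$. Add two *heavy* inputs of mass $1/4$ at $t\pm\epsilon$, where $0<\epsilon<\sqrt{2\mu}$.

Merging the heavy inputs costs $\epsilon^2/2<\mu$, and merging any other two inputs costs at least $\mu$. The optimal $M$-partition therefore merges the heavy inputs, and $\varrho=\epsilon/4$. Letting $\epsilon\uparrow\sqrt{2\mu}$ gives $(1+o(1))M^{-3/2}/(4\sqrt2)$. ∎

*Proof of Proposition 4.2.* Let $\lambda$ be the best gain available in the final tree. We may assume $\lambda>0$, so that there are $M$ leaves. At every earlier step, an ancestor of the corresponding leaf was available. By Lemma B.4(b), every split that was made gained at least $\lambda/2$.

An optimal split cuts at the midpoint of the means of the two children. The leaves thus correspond to intervals that tile $[0,1]$. A leaf of mass $w_i$ and length $\ell_i$ contains both its mean and the cut that created it. Its mean is therefore within $2\ell_i$ of its sibling's, and $\lambda/2\le4w_i\ell_i^2$. Hölder's inequality gives $M(\lambda/8)^{1/3}\le1$. Only one leaf contributes regret, so Lemma B.4(a) gives $\varrho\le\sqrt\lambda/2\le\sqrt2M^{-3/2}$.

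**Tightness.** Use the previous distribution with $\epsilon=\sqrt\mu/30$. By Lemma B.4(b), a leaf with at least two inputs offers a gain of at least $\mu/2$, unless it consists of exactly the heavy pair. That pair alone offers $\epsilon^2/2<\mu/2$. While there are fewer than $M$ leaves, a leaf of the first kind exists, so the pair alone is never selected.

Suppose the best split of a larger leaf separates the heavy inputs, into children with means $c_-<t<c_+$. By symmetry, assume $\zeta=t-c_-\ge c_+-t$. The gain is at most $\zeta^2$, so $\zeta\ge\sqrt{\mu/2}\ge20\epsilon$.

Move the input $t-\epsilon$ to the right child, as in Hartigan and Wong (1979). This removes at least $\frac14(\zeta-\epsilon)^2$ from the grouping loss. It adds at most $\frac3{16}(\zeta+\epsilon)^2$, because the right child has mass at most $3/4$. Since $(19/21)^2>3/4$, the split improves, which is a contradiction.

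The heavy inputs therefore stay together, and $\varrho\ge\epsilon/4\ge\kappa M^{-3/2}$. ∎
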